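# Convolutional Dictionary Learning: Universality and Limits of Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block proximal gradient method using a majorizer (BPG-M) of Chun and Fessler has Nash limit points on the convolutional dictionary learning (CDL) model with boundary truncation. This paper bounds how far that guarantee can be strengthened in the worst case. We show that truncation lets specially designed training images impose quadratic equations on a single filter. For every $D_h\times D_w$ filter with $D\ge3$ taps and $D_w\ge2$, polynomially many images produce a strict local minimizer whose Kurdyka–Łojasiewicz (KL) exponent is exactly $1-1/p$, where $p=2^{D-D_h}$. From a relatively open set of starting points, the filter error of BPG-M after $i$ iterations is then of exact order $i^{-1/(p-2)}$. This holds for all majorizers that are uniformly bounded above and below, and for all admissible momentum and restarting rules. At regular Nash points with data of polynomial size, the value of $\log p$ is the largest possible up to a factor $O(\log D)$. With a larger 2D filter, the encoding extends to global minimizers. The optimal filters can then form four copies of any nonempty compact real algebraic set defined over the rationals, and single-filter CDL is complete for the existential theory of the reals.

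## I. Introduction

Convolutional dictionary learning (CDL) represents whole images as sums of small filters convolved with sparse codes [1]–[3]. To avoid boundary artifacts, the model of Heide et al. [2] truncates each convolution to the image domain. Chun and Fessler [1] introduced BPG-M for this model. They proved that its steps are square summable and that its limit points are Nash points. They also observed acceleration from tighter majorizers, momentum and restarting, and they proposed a Kurdyka–Łojasiewicz (KL) analysis as future work.

There are two natural ways to improve these results. The first is to prove a rate. KL analyses now cover many block methods with variable metrics or inertia [4]–[7]. Under their hypotheses the steps are summable, and a KL exponent $\theta\in(1/2,1)$ gives an error $O(i^{-(1-\theta)/(2\theta-1)})$. Such a bound is informative only if $\theta$ is known.

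For related models, $\theta$ is moderate. It is $1/2$ for the lasso [8]. At exact factorizations of a nonzero matrix, its worst value is $3/4$ for two factors [9] and $1-1/(2\ell)$ for $\ell$ factors [10]. For general polynomials, repeated squaring gives exponents exponentially close to one [11], [12], and the general upper bound is exponential in the number of variables [13]. These examples do not apply directly to CDL, where the bilinear structure is fixed and only the images can be chosen.

The second improvement is to replace Nash points by global minimizers. Recovery guarantees exist under random sparse models [14], while dictionary learning with an $\ell^0$ criterion is NP-hard [15]. Some other problems, including nonnegative matrix factorization [17], are universal in the sense of Mnëv [16] and complete for the existential theory of the reals, $\exists\mathbb R$ [18]. We know of no earlier result of this kind for $\ell^1$-regularized CDL, and of no earlier worst-case lower bound on its KL exponent.

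This paper limits both improvements for the model of [1], using one filter and no subsampling.

*1)* The KL exponent at a strict local minimizer can be $1-2^{-(D-D_h)}$. For the $11\times11$ filters used in [1], this is $1-2^{-110}$. Conversely, for $K$ filters and $L$ images of $N$ pixels, the exponent at a regular Nash point is at most $1-(2LN)^{-O(KD)}$.

*2)* BPG-M attains the corresponding slow rate from a relatively open set of starting points, under every admissible choice of majorizers and momentum. Its cost error therefore admits no bound $O(i^{-1-c})$ with $c>0$ independent of the instance.

*3)* When the 2D filter size is part of the input, CDL is universal and $\exists\mathbb R$-complete.

The mechanism is as follows. An atom at an image corner shows only part of the filter, and eliminating its code divides by the energy of that part. We design images for which these quotients add up exactly to a sum of squared equations. The repeated squaring system [11], [12] and the identification of an active manifold [20] are known ideas. The new ingredients are the exact encoding in CDL and a lower bound on the iterates that is uniform over the algorithm's parameters.

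Section II fixes the model. Section III designs the images, and Section IV proves universality. Section V treats rates, and Section VI discusses scope. The proofs are in the supplementary sections, numbered with the prefix "S".

## II. CDL Model and BPG-M

We use real data and set the regularization parameter to one, which a rescaling of the images always permits. Filters are supported on $S=\{0,\dots,D_h-1\}\times\{0,\dots,D_w-1\}$ and extended by zero. Images are indexed by $B=\{0,\dots,N_h-1\}\times\{0,\dots,N_w-1\}\supseteq S$. Put $D=|S|$ and $N=|B|$.

For $t\in B-S$, the *atom* $d^t$ is the restriction of $d(\cdot-t)$ to $B$. The CDL problem [1], [2] minimizes

$$
F(d,z)=\underbrace{\frac12\sum_{l=1}^L\Big\|y_l-\sum_{k=1}^K\sum_t z_{l,k}(t)\,d_k^t\Big\|^2}_{f(d,z)}+\|z\|_1
\quad\text{s.t. } \|d_k\|\le1\ \text{ for all }k. \tag{1}
$$

We set $F=\infty$ at infeasible points and write $X=(d,z)$. A *Nash point* minimizes $F$ over $d$ and over $z$ separately, which here means $0\in\partial F(X)$. Its *KL exponent* is the infimum of the $\theta\ge0$ such that, for some $c>0$,

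$$\operatorname{dist}(0,\partial F(X'))\ge c\,(F(X')-F(X))^\theta$$

for all $X'$ near $X$ with $F(X')>F(X)$.

For $K=1$, the two-block and multi-block schemes of [1] have the same blocks, $d$ and $z$. Starting from $X^{(0)}=X^{(1)}$, BPG-M updates each block $b$ in turn by

$$
\begin{aligned}
\acute X_b&=X_b^{(i)}+W_b^{(i)}\big(X_b^{(i)}-X_b^{(i-1)}\big),\\
X_b^{(i+1)}&=\arg\min_{u}\ \langle\nabla f_b^{(i)}(\acute X_b),u\rangle+\tfrac12\|u-\acute X_b\|^2_{M_b^{(i)}}+\mathcal R_b(u).
\end{aligned} \tag{2}
$$

Here $f_b^{(i)}$ is $f$ with the other block at its latest value, and $\mathcal R_b$ is the indicator of the unit ball or the $\ell^1$ norm. We call a run *admissible* if it satisfies the following assumptions.

*Assumption 1)* $M_b^{(i)}\succeq\nabla^2f_b^{(i)}$ and $\beta I\preceq M_b^{(i)}\preceq\bar\beta I$, with $\beta>0$.

*Assumption 2)* $(W_b^{(i)})^TM_b^{(i)}W_b^{(i)}\preceq\delta^2M_b^{(i-1)}$, where either $\delta<1$, or $\delta=1$ and the matrices $W_z^{(i)}$ are diagonal.

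The matrices are otherwise arbitrary and may be chosen with full knowledge of the solution. The extrapolation conditions of [1, §III] imply Assumption 2. A restart is a step with $W_b^{(i)}=0$.

## III. Encoding Equations through Boundary Truncation

### A. Encoding – Setup

We take $K=1$ except in Theorem 5.2. Define the *gain* of an image by

$$g_y(d)=\|y\|^2-\min_z\Big(\big\|y-\textstyle\sum_tz(t)d^t\big\|^2+2\|z\|_1\Big).$$

With $G=\sum_lg_{y_l}$, the reduced cost is $\varphi(d)=\min_zF(d,z)=\frac12\big(\sum_l\|y_l\|^2-G(d)\big)$. The gain is even in $d$ and lies in $[0,\|y\|^2]$. Weak duality gives

$$g_y(d)\le\|y-\tilde y\|^2\quad\text{whenever } |\langle\tilde y,d^t\rangle|\le1\text{ for all }t. \tag{3}$$

For $0<\|d\|\le1$, rescaling gives

$$F(d,z)=F\big(d/\|d\|,\|d\|z\big)+(1-\|d\|)\|z\|_1. \tag{4}$$

Call $y$ *simple at $d$* if, for some $t$, the number $\zeta=(\langle y,d^t\rangle-1)/\|d^t\|^2$ is positive and $|\langle y-\zeta d^t,d^{t'}\rangle|<1$ for all $t'\ne t$. This condition is open in $d$. By the lasso optimality conditions, the unique optimal code is then the single spike $\zeta$ at $t$, and

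$$g_y(d)=(\langle y,d^t\rangle-1)^2/\|d^t\|^2. \tag{5}$$

A *window* is a subrectangle $R$ of $S$ containing the origin. If $j$ is its far corner, the atom at $t_R=(N_h-1,N_w-1)-j$ shows exactly the taps in $R$.

Fix a window $\Omega$ with $n\ge2$ points. Write $e\in\mathbb R^\Omega$ as $(e_0,x)$, where $e_0$ is the entry at the origin. Let $\varepsilon=\varepsilon_0/n^2$, where $\varepsilon_0>0$ is a sufficiently small rational absolute constant.

**Definition 3.1 (Window system).** A window system on $\Omega$ consists of rational linear forms $\lambda_1(e),\dots,\lambda_{J'}(e)$ with coefficients in $[-1,1]$, and polynomials

$$q_j(e)=\|e\|_{R_j}^2-1-\xi_j(e),\qquad j=1,\dots,J.$$

Each $R_j\subseteq\Omega$ is a window. Each $\xi_j$ is a rational linear form in the entries indexed by $R_j$, with coefficients in $[-\varepsilon,\varepsilon]$.

Given a *radius* $r\in[\varepsilon^2,2\varepsilon^2]$ with $r^2$ rational, we add $q_0$ with $R_0=\Omega$ and $\xi_0=r^2e_0$. Thus $q_0(1,x)=\|x\|^2-r^2$. The *solutions* are the zeros of

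$$E(x)=\sum_{j=0}^Jq_j(1,x)^2+\sum_{j=1}^{J'}\lambda_j(1,x)^2.$$

**Definition 3.2 (Realization).** Let $\iota(x)=\iota(0)+\varrho x$, where $\varrho>0$, the filter $\iota(0)$ vanishes on $\Omega\setminus\{0\}$, and $\|\iota(x)\|=1$ exactly when $\|x\|=r$. Training data *realize* the system through $\iota$ at level $F_0$ if, for every solution $x^\star$, all images are simple at $\iota(x^\star)$ and

$$\varphi(d)-F_0\asymp\|d-\iota(x)\|^2+E(x),\qquad x=d|_{\Omega\setminus\{0\}}/\varrho, \tag{6}$$

for unit filters $d$ near $\iota(x^\star)$.

### B. Training Image Design

Call $d$ *$\varrho$-anchored* if $\|d/\varrho-u_0-h\|\le10^{-3}/\sqrt n$ for some $h$ with the following properties: $h(0)=0$, $\|h\|_\infty\le0.6$, and no translate of $\Omega$ contains two points of the support of $u_0+h$. Here $u_0$ is the unit impulse at the origin. For a given scale $\varrho$, we write $e=d|_\Omega/\varrho$.

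**Lemma 3.3 (Corner images).** *Let $R\subseteq\Omega$ be a window. Let $c\in\mathbb R^R$ satisfy $c_0\in[1.05,7]$ and $|c_i|\le0.9$ for $i\neq0$. Let $y$ equal $c/\varrho$ on $t_R+R$ and zero elsewhere. Then $y$ is simple at every $\varrho$-anchored $d$, and*

$$g_y(d)=\varrho^{-2}(\langle c,e\rangle-1)^2/\|e\|_R^2 .$$

*Proof.* Given in Section S.I.

A *pattern* is a rational quadratic polynomial $Q$ with $Q(0)=1$. It has a unique form $Q(e)=(\langle m,e\rangle-1)^2+e^T\Sigma e$ with $\Sigma$ symmetric. The next lemma turns a pattern into images without any approximation.

**Lemma 3.4 (Exact moment matching).** *Let $Q$ be a pattern in $n$ variables. Suppose every entry of $\Sigma-\operatorname{diag}(\sigma_i^2)$ has modulus at most $\eta$, where $\eta>0$ and $\sigma_i^2\ge2n\eta$ are rational. For every power of two $H$ above a threshold polynomial in the input length, there are rational vectors $c^1,\dots,c^H$ with*

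$$\sum_{l=1}^H(\langle c^l,e\rangle-1)^2=H\,Q(e),\qquad |c^l_i-m_i|\le\sigma_i+17n\sqrt\eta .$$

*They are computable in time polynomial in $H$ and the input length.*

*Proof.* Given in Section S.I.

In each construction we use one $H$ for all patterns. Define

$$
\begin{aligned}
P(d)&=\varrho^{-2}\Big[\tfrac13\sum_{j=0}^J\big(\|e\|^2_{R_j}-2\xi_j(e)\big)+\sum_j\lambda_j(e)^2\Big],\\
\Xi(d)&=\varrho^{-2}\Big[\sum_{j=0}^J\frac{q_j(e)^2-4(e_0-1)^2}{3\|e\|^2_{R_j}}+\sum_j\lambda_j(e)^2\Big].
\end{aligned} \tag{7}
$$

**Proposition 3.5 (Equation images).** *Fix a window system, a radius and a rational $\varrho>0$. One can compute in polynomial time $(J+1)H$ rational images, each of squared norm $O(n/\varrho^2)$, that are simple at every $\varrho$-anchored $d$. At such $d$, their total gain is*

$$H\Big[-\frac{J+1}{6\varrho^2}+P(d)-\Xi(d)\Big].$$

*Proof.* Given in Section S.I.

Two tasks remain. We must cancel the polynomial $P$, and we must dominate the terms $(e_0-1)^2$, which have the wrong sign.

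## IV. Universality of CDL

### A. Local Realization

An untruncated atom of a unit filter has denominator one in (5), so it can cancel $P$. Images with a single nonzero corner pixel supply the missing curvature. No additional taps are needed.

**Theorem 4.1 (Local realization).** *Let $S=\Omega$ and take any image domain $B\supseteq S$. For every window system, one can compute in polynomial time a radius and rational data that realize it. The number of images is polynomial in $n$ and the length of the system.*

*Proof.* Given in Section S.II.

### B. Global Realization

The minimizers in Theorem 4.1 need not be global. To control all filters, we put almost all of the filter's energy on a discrete parabola that the equation images do not see. Images in the interior then force the filter close to this shape. Because the taps in $\Omega$ carry little energy, the curvature introduced by the interior images is too small to disturb the equations.

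**Theorem 4.2 (Global realization).** *Let $\Omega$ be a single row. For every window system, one can compute in polynomial time a radius, 2D filter and image sizes, rational data, a rational map $\iota$ and a rational level $F_0$ such that*

*1) the data realize the system through $\iota$ at level $F_0$;*

*2) $\varphi(d)\ge F_0$ for all $\|d\|\le1$, with equality exactly when $d=\pm\iota(x^\star)$ for a solution $x^\star$.*

*Proof.* Given in Section S.III.

**Theorem 4.3 (Universality).** *Suppose that the common real zero set $V$ of given rational polynomials of degree at most two lies in the unit ball. One can compute in polynomial time a rational single-filter instance of (1) and a rational $F_0$ such that $\min F\le F_0$ if and only if $V\neq\emptyset$. In that case the optimal filters form four disjoint compact sets, each mapped homeomorphically onto $V$ by a rational linear map.*

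*Deciding whether $\min F\le F_0$ is $\exists\mathbb R$-complete for $K=1$, when the 2D filter size is part of the input.*

*Proof.* Given in Section S.IV.

Every compact real algebraic set defined over $\mathbb Q$ is homeomorphic to such a $V$: introduce variables for monomials and rescale.

## V. Limits of Accelerating BPG-M

### A. KL Exponent

Call a Nash point *regular* if every filter has a nonzero code and, for each image, the atoms whose correlation with the residual has modulus one are linearly independent.

**Theorem 5.1 (Lower bound).** *In each of the following cases, there is a rational single-filter instance with a regular strict local minimizer $X^\star$ whose KL exponent is exactly $1-1/p$.*

*1) The filter has any size with $D\ge3$ and $D_w\ge2$, the image domain is any $B\supseteq S$, $L$ is polynomial in $D$, and $p=2^{D-D_h}$.*

*2) For any $n\ge3$, the instance has size polynomial in $n$, the point $X^\star$ is one of exactly four global minimizers, and $p=2^{n-1}$.*

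*Proof.* Given in Section S.V.

**Theorem 5.2 (Upper bound).** *For any $K$, the KL exponent at a regular Nash point of (1) is at most $1-(CLN)^{-2(KD+7)}$, where $C$ is an absolute constant.*

*Proof.* Given in Section S.VI.

Consider regular Nash points with $K=1$, $D\ge3$, $D_w\ge2$ and $LN\le D^{c}$, for a large constant $c$. The two theorems place the worst value of $\log_2\frac1{1-\theta}$ between $D/2$ and $O(D\log D)$.

### B. BPG-M – Convergence Analysis

A large KL exponent weakens an upper bound, but an algorithm with well-chosen momentum might still be fast. The next theorem excludes this for BPG-M.

**Theorem 5.3 (Exact rate of every admissible run).** *Take either instance of Theorem 5.1, and fix $\beta$, $\bar\beta$ and $\delta$. There is a relatively open subset $\mathcal O$ of the feasible set, with $X^\star$ in its closure, such that every admissible run with $X^{(1)}\in\mathcal O$ satisfies*

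$$
\|d^{(i)}-d^\star\|\asymp\big(R_\circ^{2-p}+i\big)^{-\frac1{p-2}},\qquad
F(X^{(i)})-F(X^\star)\asymp\big(R_\circ^{2-p}+i\big)^{-\frac p{p-2}} \tag{8}
$$

*for $i\ge3$, where $R_\circ=\|X^{(1)}-X^\star\|$. The constants depend only on the instance and on $\beta,\bar\beta,\delta$. Moreover,*

$$\sum_i\|X^{(i+1)}-X^{(i)}\|^{1-\frac1{p-1}}=\infty. \tag{9}$$

*Proof.* Given in Section S.VII.

## VI. Discussion

The analysis in [1, §III-B] gives summability of the steps with exponent two, and KL analyses lower the exponent to one. By (9), no exponent below one works for all instances.

By (8), reaching filter accuracy $\epsilon$ takes order $\epsilon^{-(p-2)}$ iterations as $\epsilon\to0$. Tighter majorizers, momentum and restarting can change only the constants. With diagonal extrapolation of the codes, we may take $\delta=1$ in Theorem 5.3. The bounds are then uniform as the momentum coefficients tend to one, which covers the nearly undamped choice of $\delta$ in the experiments of [1].

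These are worst-case statements. The images are designed exactly, the set $\mathcal O$ is thin, and the constants depend on the instance. We make no claim about generic data or random initialization. The constructions use boundary truncation, so they do not cover periodic CDL models.

## VII. Conclusion

Boundary truncation gives single-filter CDL enough structure to encode arbitrary bounded systems of quadratic equations. Exact global minimization is therefore $\exists\mathbb R$-complete. The KL exponent can be exponentially close to one in the filter size, and admissible BPG-M runs then attain the slow rate from an open set of starting points.

Two questions remain open here: whether the factor $\log D$ between Theorems 5.1 and 5.2 can be removed, and whether the periodic model is also universal.

## Appendix: Notation

The norm $\|\cdot\|$ is Euclidean, $\|e\|_R$ is the norm of the restriction of $e$ to $R$, and $\|u\|_M^2=u^TMu$. The unit impulse at $i$ is $u_i$, and $(s)_+=\max(s,0)$. We write $A\asymp A'$ if $cA'\le A\le CA'$ for positive constants $c,C$, whose values may change between occurrences.

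---

# Supplementary Material

## S.I. Proofs of Lemmas 3.3 and 3.4 and Proposition 3.5

### A. Proof of Lemma 3.3

On every translate of $R$, the error $d/\varrho-u_0-h$ has $\ell^1$ norm at most $10^{-3}$. On $R$ itself $h$ vanishes. Hence $|\langle c,e\rangle-c_0|\le0.007$ and $\|e\|_R^2\in[0.998,1.0021]$.

It follows that $\zeta=(\langle c,e\rangle-1)/\|e\|_R^2$ is within $0.02$ of $c_0-1$, so it is positive. The vector $\tilde c=c-\zeta e|_R$ satisfies $|\tilde c_0|\le1.03$ and $|\tilde c_i|\le0.91$ for $i\ne0$.

The spike $\zeta/\varrho^2$ at $t_R$ leaves the residual $\tilde c/\varrho$. Its correlation with any other atom is the inner product of $\tilde c$ with $d/\varrho$ on a different translate of $R$. That translate contains at most one tap of $u_0+h$, and the tap $u_0$ cannot be paired with $\tilde c_0$. The correlation therefore has modulus at most

$$\max(0.91,\ 0.6\cdot1.03)+1.03\cdot10^{-3}<1.$$

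Formula (5) gives the gain. ∎

### B. Proof of Lemma 3.4

Choose rationals $\sigma_i'\ge0$ with $n\eta\le\sigma_i^2-\sigma_i'^2\le2n\eta$. The matrix $\Sigma-\operatorname{diag}(\sigma_i'^2)$ is diagonally dominant, so

$$\Sigma=\sum_i(\sigma_i'^2+\eta_i)\,u_iu_i^T+\sum_{i<j}|\Sigma_{ij}|\,(u_i\pm u_j)(u_i\pm u_j)^T,$$

where each sign is that of $\Sigma_{ij}$ and $0\le\eta_i\le3n\eta$.

A positive rational $a/b$ equals $ab/b^2$. Expanding $ab$ in base four writes $a/b$ as a sum of $O(1+\log ab)$ rational squares whose positive roots sum to at most $6\sqrt{a/b}$. Apply this to each nonzero $\eta_i$ and $|\Sigma_{ij}|$. We obtain $\Sigma=TT^T$, where $T$ is rational and has polynomially many columns. Its $i$th row has $\ell^1$ norm at most

$$\sigma_i+6\sqrt{3n\eta}+6n\sqrt\eta\le\sigma_i+17n\sqrt\eta.$$

Select as many nonconstant columns of the Sylvester–Hadamard matrix of order $H$ as $T$ has columns, and let $h^l$ be the resulting rows. These sign vectors have mean zero and second moment $I$. The vectors $c^l=m+Th^l$ thus have mean $m$ and covariance $\Sigma$, and they obey the stated bound. ∎

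### C. Proof of Proposition 3.5

On the window $R_j$, use the pattern

$$Q_j(e)=\tfrac12\|e\|_{R_j}^2+\tfrac43(e_0-1)^2-\tfrac13(1+\xi_j(e))^2.$$

Up to entrywise errors $O(\varepsilon)$, it has $m=\frac43u_0$ and $\Sigma=\operatorname{diag}(\frac1{18},\frac12,\dots,\frac12)$. Since $n\sqrt\varepsilon=\sqrt{\varepsilon_0}$ is small, Lemma 3.4 gives vectors with $c_0\in[1.08,1.59]$ and $|c_i|\le0.72$ for $i\neq0$.

By Lemma 3.3, the corresponding images are simple and have total gain $H\varrho^{-2}Q_j/\|e\|^2_{R_j}$. Substituting $1+\xi_j=\|e\|_{R_j}^2-q_j$ gives

$$\frac{Q_j}{\|e\|_{R_j}^2}=-\frac16+\frac{\|e\|_{R_j}^2-2\xi_j}3-\frac{q_j^2-4(e_0-1)^2}{3\|e\|_{R_j}^2}.$$

Now sum over $j$. The terms $\lambda_j^2$ cancel in $P-\Xi$. ∎

## S.II. Proof of Theorem 4.1

Choose a rational $\tau\in(0,1)$ such that $r=\sqrt{\tau^{-2}-1}\in[\varepsilon^2,2\varepsilon^2]$. Put $\varrho=\tau$, $\iota(x)=\tau(1,x)$ and $s=d(0)$. Filters near $\iota(x^\star)$ are both $\tau$-anchored and $1$-anchored, with $h=0$.

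Take the images of Proposition 3.5. For an integer $\Lambda$, add two families of corner images at scale one.

1. On the window $\Omega$, take $10\Lambda$ copies of the $H$ images for the pattern
$$Q(d)=\tfrac34\|d\|^2+0.7s^2-2.4s+1-P(d)/(10\Lambda).$$
2. On the window $\{0\}$, take $\Lambda H$ images with value $\bar c=12\tau^2-7\tau^3+1/\tau$. This value is close to $6$.

Choose $\Lambda\ge3(J+1)$ of polynomial size, so that the coefficients of $P/\Lambda$ have modulus at most $\varepsilon$. Up to entrywise errors $O(\varepsilon)$, the pattern $Q$ then has $m=1.2u_0$ and $\Sigma=\operatorname{diag}(0.01,0.75,\dots,0.75)$. Lemma 3.4 gives $c_0\in[1.09,1.31]$ and $|c_i|\le0.88$ for $i\ne0$. Hence Lemma 3.3 applies to all the images.

For unit $d$ near $\iota(x^\star)$, the polynomial $P$ cancels, and

$$G(d)/H=\text{const}+\Lambda\psi(s)-\Xi(d),\qquad \psi(s)=7s^2-24s+(\bar c-1/s)^2.$$

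The choice of $\bar c$ gives $\psi'(\tau)=0$. Also $\psi''(\tau)=14-4\bar c/\tau^3+6/\tau^4$ is close to $-4$. Therefore $(s-\tau)^2\le\psi(\tau)-\psi(s)\le3(s-\tau)^2$ near $\tau$.

Since $e_0-1=(s-\tau)/\tau$, the negative terms of $\Xi$ have total modulus at most $2(J+1)(s-\tau)^2$. For a suitable constant $F_0$, we obtain

$$\varphi(d)-F_0\asymp(s-\tau)^2+\sum_j q_j(e)^2+\sum_j\lambda_j(e)^2.$$

Finally, $\|d-\iota(x)\|=|s-\tau|$, and replacing $e$ by $(1,x)$ changes each $q_j$ and $\lambda_j$ by $O(|s-\tau|)$. This proves (6). ∎

## S.III. Proof of Theorem 4.2

In this section, $O_*(\cdot)$ hides factors polynomial in $n+J+J'$. The integer $k$ is a sufficiently large polynomial in $n+J+J'$.

### A. Construction

Set

$$\mu=\frac{2k}{k^2+1},\qquad a'=\frac1k\sum_{j=1}^{k^2}u_{(j^2,j)},\qquad a=\mu u_0+\frac{k^2-1}{k^2+1}\,a',$$

and let $S=\{0,\dots,k^4\}\times\{0,\dots,k^2\}$. The rational unit filter $a$ has the following properties.

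- Each row contains at most one nonzero tap. The tap at the origin is $\mu$, and the others lie in $[\mu/3,\mu/2]$.
- Two opposite corners of $S$ carry nonzero taps.
- A nonzero difference $(j^2-i^2,j-i)$ determines $i$ and $j$. Hence the autocorrelation of $a$ at every nonzero lag is at most $\mu^2$.

Choose a rational $\tau\in(0,1)$ with $r=\mu^{-1}\sqrt{\tau^{-2}-1}\in[\varepsilon^2,2\varepsilon^2]$. Put

$$\varrho=\mu\tau,\quad \iota(x)=\tau a+\varrho x,\quad \Lambda=k^5,\quad \kappa=10^{-3},\quad \chi=\mu\varepsilon^2,\quad \sigma^2=\frac{\kappa^2}{4n+4}.$$

Let $\Pi$ project onto the span of the orthonormal set $\{a'\}\cup\{u_i:i\in\Omega\}$. Write $s=\langle a,d\rangle$ and

$$\psi(s)=(2s-1)^2+2(n-1)\kappa^{-2}\big((1+\chi)s-1\big)^2-2s^2.$$

We have $1-\tau\le1-\tau^2\le4\mu^2\varepsilon^4$. Therefore $\psi'(\tau)=O_*(\mu)$, and the constant $\psi''$ is $O_*(1)$.

Use images of size $3D_h\times3D_w$. To the images of Proposition 3.5, add two families of *central* images supported on the middle copy of $S$. Every atom that meets this copy is untruncated.

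*Type I.* Take $\Lambda$ copies of the $H$ images for the pattern

$$Q(d)=(2s-1)^2+\sigma^2\|\Pi d\|^2-\psi'(\tau)s-P(d)/\Lambda,$$

expressed in the $n+1$ orthonormal coordinates above. The coefficients of $P$ are $O_*(\mu^{-4})$, so $m=2a+O_*(\mu)$ and $\Sigma=\sigma^2I+O_*(\mu)$. By Lemma 3.4, each image is within $\kappa/2+O_*(\sqrt\mu)\le\kappa$ of $2a$.

*Type II.* For each $i\in\Omega\setminus\{0\}$ and each sign, take $\Lambda H/\kappa^2$ copies of $(1+\chi)a\pm\kappa u_i$.

The construction takes polynomial time. Until the last paragraph of the proof, $d$ is a unit filter.

### B. Gains of the Central Images

Suppose that a signed translate $\tilde d=\pm d(\cdot-t)$ has $\langle a,\tilde d\rangle\ge0.99$. Then $\|\tilde d-a\|<0.15$.

For a central image $y$, let $\zeta=(\langle y,\tilde d\rangle-1)_+\le1.001$. The correlation of $y-\zeta\tilde d$ with any other translate of $\tilde d$ has modulus at most

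$$2(\mu^2+0.15)+\kappa+1.001(\mu^2+0.3)<1.$$

Since $\langle y,\tilde d\rangle>0$, the optimality conditions give

$$g_y(d)=(\langle y,\tilde d\rangle-1)_+^2. \tag{S.1}$$

If $\tilde d=d$ and $\zeta>0$, then $y$ is simple at $d$. Type I images always have $\zeta>0$, so their total gain is $H\Lambda Q(\tilde d)$.

### C. Filters Close to $a$

Suppose $s>0$ and $1-s^2\le\varepsilon^2\mu^2$. Then $\|d/\varrho-a/\mu\|\le3\varepsilon$, so $d$ is $\varrho$-anchored. Decompose $d=sa+\varrho x+v$, where $v\perp a$ and $v$ vanishes on $\Omega\setminus\{0\}$. Then

$$\varrho^2\|x\|^2=1-s^2-\|v\|^2,\qquad\|\Pi d\|^2=1-\|v-\Pi v\|^2.$$

Removing the positive parts in (S.1) can only increase the Type II gain. That gain is therefore at most

$$H\Lambda\big[2(n-1)\kappa^{-2}((1+\chi)s-1)^2+2\varrho^2\|x\|^2\big].$$

Adding the three families gives, for an explicit rational constant $G_0$,

$$
\begin{aligned}
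G(d)&\le G_0-H\,\Upsilon(d),\\
\Upsilon(d)&=2\Lambda\|v\|^2+\Lambda\sigma^2\|v-\Pi v\|^2-\tfrac12\Lambda\psi''(s-\tau)^2+\Xi(d).
\end{aligned} \tag{S.2}
$$

Equality holds when all Type II images have $\zeta>0$.

To control the negative terms of $\Upsilon$, use the identities

$$
\begin{aligned}
s^2-\tau^2&=-\varrho^2(\|x\|^2-r^2)-\|v\|^2,\\
q_0(e)&=\|x\|^2-r^2+(e_0-1)(e_0+1-r^2),\\
e_0-1&=(s-\tau)/\tau+v(0)/\varrho .
\end{aligned}
$$

Since $s+\tau\ge1$ and $\|v\|\le\mu$, the first two give $|s-\tau|\le\varrho^2(|q_0|+3|e_0-1|)+\mu\|v\|$. Combining this with the third yields, for an absolute constant $C$,

$$|s-\tau|\le C(\mu^2|q_0|+\mu\|v\|),\qquad|e_0-1|\le C(\mu^2|q_0|+\|v\|/\mu). \tag{S.3}$$

Recall that $\Lambda\asymp\mu^{-5}$. The negative terms of $\Upsilon$ thus have total modulus

$$O_*(\Lambda\mu^4+\mu^2)\,q_0^2+O_*(\Lambda\mu^2+\mu^{-4})\|v\|^2=O_*(\mu)\big(\mu^{-2}q_0^2+\Lambda\|v\|^2\big).$$

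For large $k$, the positive terms absorb them, and

$$\Upsilon(d)\asymp\Lambda\|v\|^2+\mu^{-2}\Big(\sum_jq_j(e)^2+\sum_j\lambda_j(e)^2\Big).$$

Since $\|d-\iota(x)\|^2=(s-\tau)^2+\|v\|^2$, (S.3) now gives $\Upsilon(d)\asymp\|d-\iota(x)\|^2+E(x)$, with constants that depend on the instance.

If $x^\star$ is a solution, then $\iota(x^\star)$ satisfies $1-s^2<\varepsilon^2\mu^2$. At this filter every Type II image has

$$\zeta\ge(1+\chi)\tau-1-\kappa\varrho r\ge\mu\varepsilon^2(\tau-4\mu\varepsilon^2-2\kappa)>0.$$

So all images are simple there, and (S.2) is an equality nearby. This proves claim 1 with $F_0=\frac12(\sum_l\|y_l\|^2-G_0)$.

It also proves claim 2 for the filters considered in this subsection and their negatives. In particular,

$$H\Lambda Q(a)\le G(a)\le G_0,\qquad Q(a)\ge(1-\kappa)^2>0.998. \tag{S.4}$$

### D. All Other Filters

For every $d$, the images of Proposition 3.5 have total gain at most their total squared norm, which is $H\cdot O_*(\mu^{-2})$.

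*Case 1: some signed translate $\tilde d$ has $s=\langle a,\tilde d\rangle\ge0.99$ and $\omega=1-s^2>\varepsilon^2\mu^2$.* The last inequality is automatic for a nonzero translation. Indeed, the translate of $S$ then misses one of the two corner taps of $a$, so $\omega\ge\mu^2/9$.

For $i\in\Omega\setminus\{0\}$,

$$\sum_\pm\big((1+\chi)s-1\pm\kappa\tilde d_i\big)_+^2\le(\chi+\kappa|\tilde d_i|)^2+\chi^2\le4\chi^2+1.5\kappa^2\tilde d_i^2.$$

Here $\sum_i\tilde d_i^2\le\omega$ and $\chi^2\le\varepsilon^2\omega$. For small $\varepsilon_0$, the Type II gain is therefore at most $1.6H\Lambda\omega$.

Next, $(2s-1)^2-1=-4s\omega/(1+s)\le-1.98\,\omega$. Since $\|\tilde d-a\|\le\sqrt{2\omega}$ and $\sqrt\omega>\varepsilon\mu$,

$$|P(\tilde d)-P(a)|=O_*(\mu^{-2})\big(\sqrt\omega/\mu+\omega/\mu^2\big)=O_*(\mu^{-4})\,\omega.$$

We also have $\|\Pi\tilde d\|\le\|\Pi a\|$ and $|\psi'(\tau)|(1-s)=O_*(\mu)\omega$. Hence $Q(\tilde d)\le Q(a)-1.9\,\omega$.

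For large $k$, the images of Proposition 3.5 contribute at most $0.1H\Lambda\omega$. By (S.4), $G(d)\le H\Lambda(Q(a)-0.2\,\omega)<G_0$.

*Case 2: every translate has correlation with $a$ of modulus below $0.99$.* All correlations of Type II images have modulus below one, so their gain is zero. For a Type I image, (3) with $\tilde y=y/1.981$ gives

$$g_y(d)\le2.001^2\,(0.981/1.981)^2<0.99.$$

Thus $G(d)\le H\big(0.99\Lambda+O_*(\mu^{-2})\big)<G_0$ by (S.4).

Finally, let $\|d\|<1$. Either $G(d)=0<G_0$, or an optimal code is nonzero and (4) gives $G(d)<G(d/\|d\|)\le G_0$. This completes claim 2. ∎

## S.IV. Proof of Theorem 4.3

Let the variables be $v_1,\dots,v_m$. Let $\ell_1,\dots,\ell_M$ list first the coordinates $v_i$ and then the forms $(v_i+v_j)/2$ for $i<j$. Every polynomial of degree at most two is an affine function of $v$ and the squares $\ell_j(v)^2$.

Take a row of $n=2M+3$ entries, ordered as

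$$e=(e_0;\ w_0,\dots,w_M;\ \pi_1,\dots,\pi_M;\ h).$$

For $j=0,\dots,M$, impose $\|e\|_R^2=1+\varepsilon w_j$ on the window $R$ ending at $\pi_j$, or at $w_M$ when $j=0$. At $e_0=1$, these equations say

$$\|w\|^2=\varepsilon w_0,\qquad\pi_j^2=\varepsilon(w_j-w_{j-1})\quad(1\le j\le M). \tag{S.5}$$

Add the linear equations $\pi_j=\ell_j(\pi_1,\dots,\pi_m)$. Also add the given equations, made linear by substituting $e_0$ for $1$, $\pi_i/\varepsilon^3$ for $v_i$, and $(w_j-w_{j-1})/\varepsilon^5$ for $\ell_j^2$. Scale their coefficients into $[-1,1]$. Every solution then yields a point $v=(\pi_1,\dots,\pi_m)/\varepsilon^3$ of $V$.

Conversely, fix $v\in V$. It determines $\pi_j=\varepsilon^3\ell_j(v)$ and the differences $c_j=w_j-w_0\in[0,n\varepsilon^5]$. The first equation of (S.5) becomes

$$w_0=\varepsilon^{-1}\sum_{j=0}^M(w_0+c_j)^2.$$

Every solution has $|w_0|\le r\le2\varepsilon^2$. The right side maps $[-2\varepsilon^2,2\varepsilon^2]$ into itself, with Lipschitz constant at most $6n\varepsilon<1/2$. It therefore has a unique fixed point there. This fixed point is continuous in $v$ and satisfies $0\le w_0\le2n^3\varepsilon^9$. Consequently,

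$$\|w\|^2+\|\pi\|^2\le2n^3\varepsilon^{10}+n\varepsilon^6<r^2,$$

and the radius equation has exactly two roots $h$, of opposite signs.

For every allowed radius, the solutions thus form two disjoint copies of $V$. Theorem 4.2 gives four copies, distinguished by the signs of $h$ and $d(0)$. The minimum of $F$ is attained, so $\min F>F_0$ when $V$ is empty.

For hardness, we use the following theorem [19]: it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $v_i=1$, $v_i+v_j=v_l$ and $v_iv_j=1$ has a solution in $[1/2,2]^m$. Express each range constraint as $(v_i-5/4)^2+\bar v_i^2=9/16$ with a new variable $\bar v_i$. Divide all variables by $3m$, which puts the zero set in the unit ball, and apply the construction above.

For membership in $\exists\mathbb R$, write $z$ as a difference of nonnegative vectors. The condition $\min F\le F_0$ then becomes the solvability of a system of polynomial inequalities. ∎

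## S.V. Proof of Theorem 5.1

### A. A Repeated Squaring System

Let $\Omega$ have $n\ge3$ points, $n_h$ rows and at least two columns. Number its points $0,\dots,n-1$ row by row. Let $R_j$ be the window with far corner $j$, so that $R_j\subseteq\{0,\dots,j\}$. Impose the following equations.

- For $j=1$, impose $\|e\|_{R_1}^2=1$. At $e_0=1$, this says $x_1^2=0$.
- For $2\le j\le n-2$ with $j$ not first in its row, impose $\|e\|^2_{R_j}=1+\varepsilon x_{j-1}$.
- For $2\le j\le n-2$ with $j$ first in its row, impose $x_{j-1}=x_j$.

By induction, every solution has $x_1=\dots=x_{n-2}=0$. The solutions are therefore $\pm x^\star$, where $x^\star=ru_{n-1}$.

Put $\gamma=x_{n-2}$. Consider all equations other than $x_1^2=0$, including the radius equation. At $x^\star$, their Jacobian in the variables other than $\gamma$ is triangular and invertible. They define an analytic curve $x(\gamma)$, and their sum of squares is comparable to $\|x-x(\gamma)\|^2$.

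Along this curve, induction on $j$ shows that $x_1,\dots,x_{j-1}$ are $O(|x_j|)$ for $j\le n-2$. Indeed, a nonlinear step reads $\varepsilon x_{j-1}=x_j^2+O(x_{j-1}^2)$, which gives $x_{j-1}\asymp x_j^2$. There are $n-n_h-2$ such steps. With $p=2^{n-n_h}\ge4$, we get $|x_1(\gamma)|\asymp|\gamma|^{p/4}$, and hence

$$E(x)\asymp\|x-x(\gamma)\|^2+\gamma^p. \tag{S.6}$$

For case 1, apply Theorem 4.1 with $\Omega=S$. For case 2, apply Theorem 4.2 with $n_h=1$. Let $d^\star=\iota(x^\star)$, and let $z^\star$ be its optimal code. In case 2 there are four optimal filters, each with a unique optimal code.

### B. Local Normal Form

Let $\mathcal M=\{(d,z):\|d\|=1,\ \operatorname{supp}z\subseteq\operatorname{supp}z^\star\}$.

**Lemma S.1.** *The following statements hold near $X^\star$.*

*1) In some analytic chart $(w,\gamma)$ of $\mathcal M$ centered at $X^\star$, we have $F-F_0=\|w\|^2+\gamma^p$.*

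*2) On $\mathcal M$, $\operatorname{dist}(0,\partial F)^2\asymp\|w\|^2+\gamma^{2p-2}$. Off $\mathcal M$, $\operatorname{dist}(0,\partial F)\ge c>0$.*

*3) Every feasible $X$ satisfies $F(X)-F_0\ge c\|X-X^\star\|^p$.*

*Proof.* Let $t_l$ and $\zeta_l(d)$ be the position and optimal value of the spike for $y_l$. On $\mathcal M$, the function $F$ is analytic and

$$F=\varphi(d)+\tfrac12\sum_l\|d^{t_l}\|^2\big(z_l(t_l)-\zeta_l(d)\big)^2. \tag{S.7}$$

By (6) and (S.6), $F-F_0\asymp\|X-X(\gamma)\|^2+\gamma^p$ for an analytic curve $X(\gamma)$ in $\mathcal M$. The Hessian at $X^\star$ is thus positive semidefinite of corank one.

The splitting lemma [22] states that an analytic function with such a critical point has, up to a constant, the form $\|w\|^2+h(\gamma)$ in a suitable analytic chart. The order of $h$ is the least exponent $p'$ for which $F-F_0\ge c\|X-X^\star\|^{p'}$ on $\mathcal M$. That exponent is $p$, and reparametrizing $\gamma$ proves claim 1.

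At $X^\star$, the derivatives of $f$ in the code entries equal $-1$ on $\operatorname{supp}z^\star$ and lie in $(-1,1)$ elsewhere. By bilinearity,

$$\langle\nabla_df,d^\star\rangle=\langle\nabla_zf,z^\star\rangle=-\|z^\star\|_1<0.$$

The strict inequalities persist nearby. Hence all subgradients are bounded away from zero if $\|d\|<1$ or if an additional code entry is nonzero. On $\mathcal M$, the same inequalities show that the shortest subgradient is the gradient of $F|_{\mathcal M}$. This proves claim 2.

For claim 3, first set the code entries outside $\operatorname{supp}z^\star$ to zero, and then rescale as in (4). Each operation lowers $F$ by at least a constant times the distance moved. The resulting point lies on $\mathcal M$, where claim 1 applies. ∎

By claim 3, $X^\star$ is a strict local minimizer. It is regular because every image is simple. Claims 1 and 2 give the KL inequality with exponent $1-1/p$, and the curve $w=0$ excludes every smaller exponent. ∎

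## S.VI. Proof of Theorem 5.2

We use two published results.

- *Gradient inequality* [21, Thm. 3.1]. Let a semialgebraic function $\phi$ be continuous on its closed domain. Near a critical point with value $\phi^\star$, it satisfies $|\phi-\phi^\star|^{\theta_0}\le C\operatorname{dist}(0,\partial\phi)$ for some $\theta_0<1$.
- *Effective Łojasiewicz inequality* [12, Thm. 1]. Let $h_1,h_2$ be continuous on a compact set $A\subset\mathbb R^m$, with $h_1^{-1}(0)\subseteq h_2^{-1}(0)$. Suppose that $A$ and both graphs are described by quantifier-free formulas in any number of polynomials of degree at most $\Delta$, where $\Delta\ge2$. Then $|h_2|^\nu\le C|h_1|$ on $A$, with $\nu=(8\Delta)^{2(m+7)}$.

Let $X^\star$ be a regular Nash point. Let $T_l$ index the atoms whose correlation with the residual of $y_l$ has modulus one. Near $d^\star$, the lasso restricted to $T_l$ is uniformly strongly convex, so its solution $z_l(d)$ is continuous. The other correlations remain below one in modulus, so $z_l(d)$ is the unique optimal code. Thus $\varphi$ extends to a $C^1$ function near $d^\star$, with $\nabla\varphi(d)=\nabla_df(d,z(d))$.

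At $X^\star$ we have $\langle\nabla_{d_k}f,d_k^\star\rangle=-\sum_l\|z^\star_{l,k}\|_1<0$. Hence all filters have unit norm, both at $X^\star$ and at every nearby point with a sufficiently small subgradient. Let $A$ be the product of the unit spheres intersected with a small closed ball about $d^\star$. Let $\mathfrak m(d)$ be the norm of the tangential gradient of $\varphi$, and put $\varphi^\star=\varphi(d^\star)$.

We have $|T_l|\le N$. For each choice of supports and signs, Cramer's rule expresses $z_l(d)$ through polynomials of degree $O(N)$ with a common denominator. Sign conditions of degree $O(N)$ describe where that choice is optimal. Therefore $\varphi$ and $\mathfrak m^2$ are piecewise rational, with degrees $O(LN)$.

Set $h_1=\varphi-\varphi^\star$ and $h_2=h_1^2/\mathfrak m^2$, with $h_2=0$ where $h_1=0$. The gradient inequality on the product of spheres gives $h_2\le C|h_1|^{2-2\theta_0}$, so $h_2$ is continuous on $A$. The effective inequality now gives

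$$\mathfrak m\ge c\,|\varphi-\varphi^\star|^\theta,\qquad\theta=1-\frac1{2\nu},\qquad2\nu\le(CLN)^{2(KD+7)}.$$

Finally, let $X$ be near $X^\star$ and put $\varsigma=\operatorname{dist}(0,\partial F(X))$. We may assume that $\varsigma$ is small, since otherwise the KL inequality is immediate. Then $d\in A$, and each $z_l$ is supported in $T_l$. Strong convexity gives $\|z-z(d)\|\le C\varsigma$ and $F(X)-\varphi(d)\le C\varsigma^2$. The first bound implies $\mathfrak m(d)\le C\varsigma$. Since $\theta\ge1/2$,

$$F(X)-F(X^\star)\le C\varsigma^2+C\varsigma^{1/\theta}\le C\varsigma^{1/\theta}.\qquad∎$$

## S.VII. Proof of Theorem 5.3

Let

$$\mathcal O=\{X\text{ feasible}:\ 0<\|X-X^\star\|<\eta,\ \ F(X)-F_0<C_0\|X-X^\star\|^p\}.$$

This set is relatively open. Fix $C_0$ so large that it contains the points with $w=0$ and small $\gamma\ne0$ in the chart of Lemma S.1. The constants below do not depend on $\eta$, which we choose small at the end.

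Write $F_i=F(X^{(i)})$, $\Delta^i=X^{(i)}-X^{(i-1)}$ and $U_i=\frac12\sum_b\|\Delta_b^i\|^2_{M_b^{(i-1)}}$, with $U_1=0$.

### A. Confinement and Identification

The function $f_b^{(i)}$ is quadratic, with Hessian $A_b\preceq M_b^{(i)}$. Its majorizer in (2) exceeds it at $u$ by $\frac12\|u-\acute X_b\|^2_{M_b^{(i)}-A_b}$. By strong convexity of the subproblem, the block update therefore lowers $F$ by at least

$$\tfrac12\|\Delta_b^{i+1}\|^2_{M_b^{(i)}}-\tfrac12\|W_b^{(i)}\Delta_b^i\|^2_{M_b^{(i)}-A_b}. \tag{S.8}$$

Hence $F_i+U_i$ is nonincreasing and is at most $F_0+C_0R_\circ^p$.

The point $X^\star$ is fixed by every block update, and each proximal map is nonexpansive in its own metric. Near $X^\star$, Assumptions 1 and 2 thus give

$$\|X^{(i+1)}-X^\star\|\le C\max\big(\|X^{(i)}-X^\star\|,\|X^{(i-1)}-X^\star\|\big).$$

So one step cannot leave the neighborhood in Lemma S.1 when $\eta$ is small. Claim 3 of that lemma and induction show that $\|X^{(i)}-X^\star\|\le CR_\circ$ for all $i$.

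The optimality conditions of (2), with the local Lipschitz continuity of $\nabla f$, give

$$\operatorname{dist}\big(0,\partial F(X^{(i+1)})\big)\le C\big(\|\Delta^i\|+\|\Delta^{i+1}\|\big). \tag{S.9}$$

By claim 2 of Lemma S.1, $X^{(i)}\in\mathcal M$ for $i\ge2$. Let $(w_i,\gamma_i)$ be its coordinates.

### B. Damping

We claim that there is $\delta_*<1$ such that

$$F_i-F_{i+1}\ge U_{i+1}-\delta_*^2U_i\qquad(i\ge3). \tag{S.10}$$

If $\delta<1$, this follows from (S.8) with $\delta_*=\delta$.

Suppose $\delta=1$. Since $W_z^{(i)}$ is diagonal, $W_z^{(i)}\Delta_z^i$ is supported on $\operatorname{supp}z^\star$. On that support, $A_z$ is diagonal with entries $\|d^{t_l}\|^2\ge c$. Also $A_d\succeq cI$, because both constructions contain an image whose active atom is untruncated. For both blocks, therefore,

$$\|W_b^{(i)}\Delta_b^i\|^2_{M_b^{(i)}-A_b}\le(1-c/\bar\beta)\,\|W_b^{(i)}\Delta_b^i\|^2_{M_b^{(i)}},$$

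and Assumption 2 gives (S.10).

Define the energy

$$\mathcal E_i=F_i-F_0+\tfrac12(1+\delta_*^2)U_i\ \ge\ \gamma_i^p.$$

By (S.10), $\mathcal E_i-\mathcal E_{i+1}\ge\frac12(1-\delta_*^2)(U_i+U_{i+1})$. Combining this with (S.9) and Lemma S.1 gives, for $i\ge3$,

$$\mathcal E_i-\mathcal E_{i+1}\ge c_1\Big[(\mathcal E_{i+1}-\gamma_{i+1}^p)+\gamma_{i+1}^{2p-2}+(\gamma_{i+1}-\gamma_i)^2\Big]. \tag{S.11}$$

All three terms in the bracket are nonnegative.

### C. An Invariant Bound on the Energy

We show that, for some $C_1\ge2$,

$$0<\gamma_i^p\le\mathcal E_i\le C_1\gamma_i^p\qquad(i\ge3). \tag{S.12}$$

The quantities $\|\Delta^2\|$, $\|\Delta^3\|$ and $\|w_3\|$ are $O(R_\circ^{p/2})$. As $p\ge4$, it follows that $|\gamma_3|\asymp R_\circ$. Since $\mathcal E_3\le C_0R_\circ^p$, (S.12) holds at $i=3$.

Assume it holds at $i$. The third term of (S.11) gives $|\gamma_{i+1}-\gamma_i|\le C|\gamma_i|^{p/2}$, so

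$$\gamma_{i+1}/\gamma_i=1+O(\eta). \tag{S.13}$$

The first term then gives

$$\mathcal E_{i+1}\le\frac{\mathcal E_i+c_1\gamma_{i+1}^p}{1+c_1}\le\frac{C_1(1+O(\eta))+c_1}{1+c_1}\,\gamma_{i+1}^p\le C_1\gamma_{i+1}^p$$

for small $\eta$. This proves (S.12).

### D. Exact Rates

*Upper bound.* The second term of (S.11), with (S.12) and (S.13), gives $\mathcal E_i-\mathcal E_{i+1}\ge c\,\mathcal E_i^{2-2/p}$. By convexity of $u\mapsto u^{2/p-1}$,

$$\mathcal E_{i+1}^{2/p-1}-\mathcal E_i^{2/p-1}\ge c\,(1-2/p).$$

Summing over $i$ yields $|\gamma_i|\le C(R_\circ^{2-p}+i)^{-1/(p-2)}$.

*Lower bound.* Fix $j\ge3$. If $|\gamma_3|\le2|\gamma_j|$, then $|\gamma_j|\ge cR_\circ$. Otherwise, let $i$ be the last index in $[3,j)$ with $|\gamma_i|>2|\gamma_j|$. By (S.13), $|\gamma_i|\le4|\gamma_j|$. The Cauchy–Schwarz inequality, (S.11) and (S.12) give

$$\gamma_j^2\le(\gamma_i-\gamma_j)^2\le j\sum_{m=i}^{j-1}(\gamma_{m+1}-\gamma_m)^2\le j\,\mathcal E_i/c_1\le Cj\,\gamma_j^p.$$

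Hence $|\gamma_j|\ge cj^{-1/(p-2)}$. In both cases, $|\gamma_j|\ge c(R_\circ^{2-p}+j)^{-1/(p-2)}$.

By (S.12), $F_i-F_0\asymp\gamma_i^p$ and $\|X^{(i)}-X^\star\|\asymp|\gamma_i|$. By (S.7), $z^{(i)}$ is within $O(|\gamma_i|^{p/2})$ of the optimal code for $d^{(i)}$, and that code is Lipschitz in the filter. Thus $\|d^{(i)}-d^\star\|\asymp|\gamma_i|$ as well. This proves (8).

Finally, put $T_\alpha(j)=\sum_{i>j}\|\Delta^i\|^\alpha$. For large $j$,

$$T_1(j)\ge\|X^{(j)}-X^\star\|\ge cj^{-1/(p-2)},\qquad T_2(j)\le C\mathcal E_j\le Cj^{-p/(p-2)}.$$

For $\alpha=1-1/(p-1)$, Hölder's inequality gives

$$T_\alpha(j)\ge\big(T_1(j)^p/T_2(j)\big)^{1/(p-1)}\ge c>0.$$

The tails of the series do not tend to zero, which proves (9). ∎
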